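# MODERATE DEVIATION THEOREM FOR LE CAM'S DEFICIENCY BETWEEN ANALYTIC ONE-PARAMETER MODELS

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We ask how many observations from one model are needed to reproduce $n$ observations from another, with an error between polynomially and exponentially small. Take two analytic models with positive Fisher informations on a compact interval, the first of them identifiable. Let $\rho$ be the maximal ratio of the second information to the first, and assume that it is attained only at stationary points. We prove that the deficiency of $(1+\varepsilon_n)\rho n$ observations from the first model with respect to $n$ observations from the second equals
> $$\exp\Big\{-(1+o(1))\frac{\pi^2}{24\kappa^2}\,n\varepsilon_n^3\log\frac1{\varepsilon_n}\Big\}$$
> in the full range $\varepsilon_n\to0$, $n\varepsilon_n^3\to\infty$, provided that $\kappa$, an explicit difference of skewnesses of the scores, is not zero. When Gaussian data are used to reproduce a sample from square integrable alternatives $1+\vartheta a$ to uniformity, the formula holds in the full range if and only if $a$ is bounded. The proof reduces the question to a moment problem for the Airy function.
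>
> *Key words and phrases: intermediate efficiency, moderate deviations, comparison of experiments, deficiency, testing for uniformity, Airy function.*
>
> *MSC Subject Classification: 62B15, 60F10, 62G20.*

## 1. Introduction

In the intermediate approach (Kallenberg, 1983) two tests are compared through the sample sizes they need when the level tends to zero, but not exponentially fast. The calculation rests on moderate deviation (MD) theorems, which have to be proved separately for each statistic. For the Neyman-Pearson statistic in testing uniformity against the densities $1+\vartheta_na$, the MD theorem with the Gaussian index $1/2$ holds in the full range when $a$ is bounded (Inglot and Ledwina, 1996). Inglot (2020) proved it in a restricted range for square integrable $a$ and showed that it can fail in the full range. See also Ermakov (2004) and Inglot (2019).

Behind these results stands a question which refers to no particular statistic. Can a regular model be replaced by a Gaussian one, or by another regular model, when very small probabilities matter, and how many observations does this cost?

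Let $\mathcal P=\{P_\theta\}$ and $\mathcal Q=\{Q_\theta\}$, $\theta\in\Theta$, be two models. The deficiency (Le Cam, 1964) of $N$ observations from $\mathcal P$ with respect to $n$ observations from $\mathcal Q$ is
$$\delta(\mathcal P^N,\mathcal Q^n)=\inf_K\sup_{\theta\in\Theta}\|KP_\theta^N-Q_\theta^n\|,$$
where $K$ runs over Markov kernels and $\|\cdot\|$ is the total variation norm. If it is less than $\alpha$, then every test in the second model has a counterpart in the first whose whole power function differs by less than $\alpha$. The same applies to the risk in any decision problem with loss in $[0,1]$. Thus
$$N(n,\alpha)=\min\{N:\ \delta(\mathcal P^N,\mathcal Q^n)\leqslant\alpha\}$$
is a sample size which serves for all procedures at once.

For fixed $\alpha$, local asymptotic normality relates $N(n,\alpha)/n$ to the ratio of Fisher informations. The usual bounds for Gaussian approximation of experiments are polynomial in $n$ (Carter, 2002; Brown et al., 2004; Ray and Schmidt-Hieber, 2018), so they say nothing about most of the intermediate range. Le Cam (1974) and Mammen (1986) measured the value of additional observations from the same model. Torgersen (1981) and Mu et al. (2021) compared large samples for finite and two-point parameter sets, respectively. For a continuous parameter, Lou, Bresler and Pananjady (2025) transform one Gaussian observation into other models with an arbitrarily small error $\alpha$, lowering the signal-to-noise ratio by a power of $\log(1/\alpha)$.

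Our main result (Theorem 1) is an MD theorem for the deficiency itself, with the exact index, for analytic one-parameter models under the conditions listed in the abstract. It gives the second term of $N(n,\alpha_n)$ whenever $\log n\ll\log(1/\alpha_n)\ll n$ (Corollary). We know of no published result giving even the order of this term. Theorem 2 returns to testing uniformity and shows that there boundedness of $a$ is both necessary and sufficient for the full range.

We borrow several ideas. Solving for a signed kernel and keeping its positive part is the method of Lou et al. (2025). Localization by sample splitting is as in Nussbaum (1996). Moment matching of mixtures by Gauss quadrature is used e.g. by Wu and Yang (2020), and our treatment of weighted polynomials follows Mhaskar and Saff (1985). Section 2 contains the statements and Section 3 the proofs. The moment problem which produces the constant is solved in the Appendix.

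Throughout, $c$ and $C$ denote positive constants which may change from line to line.

## 2. Moderate deviations for the deficiency

Let $\Theta$ be a nondegenerate compact interval. We call a model $\{P_\theta\}$ *analytic* if it is defined on an open interval containing $\Theta$ and each point $\theta_0$ of that interval has a complex neighbourhood with the following two properties. For every $x$, the function $\ell_\theta(x)=\log(dP_\theta/dP_{\theta_0})(x)$ extends to a holomorphic function $\ell_z(x)$ on this neighbourhood. The variable $H=\sup_z|\ell_z|$ has some finite exponential moment under $P_{\theta_0}$.

Analytic curves in regular exponential families are of this kind, and so are the Cauchy and logistic shift families. With primes denoting derivatives in the parameter, put
$$I_P(\theta)=E_\theta(\ell_\theta')^2,\qquad \kappa_P(\theta)=E_\theta(\ell'_\theta)^3/I_P^{3/2}(\theta).$$
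For two models let $\rho=\max_\Theta I_Q/I_P$, let $\Theta^*$ be the set where the maximum is attained, and let
$$\kappa=\max_{\theta\in\Theta^*}\big|\kappa_Q(\theta)-\rho^{-1/2}\kappa_P(\theta)\big|.$$
We shall assume that
$$(I_Q/I_P)'=0\quad\text{on }\Theta^*.\tag{1}$$
This is automatic if the ratio is constant or if $\Theta^*$ contains no endpoint of $\Theta$.

**Theorem 1.** *Suppose that $\mathcal P$ and $\mathcal Q$ are analytic, $I_P$ and $I_Q$ are positive, $\theta\mapsto P_\theta$ is one-to-one on $\Theta$, and (1) holds. Then for all positive $\varepsilon_n\to0$ with $n\varepsilon_n^3\to\infty$, and $N_n=\lceil(1+\varepsilon_n)\rho n\rceil$, we have*
$$-\lim_{n\to\infty}\frac{\log\delta(\mathcal P^{N_n},\mathcal Q^n)}{n\varepsilon_n^3\log(1/\varepsilon_n)}=\frac{\pi^2}{24\kappa^2}.\tag{2}$$
*For $\kappa=0$ the right hand side is read as $+\infty$.*

**Corollary.** *Under the assumptions of Theorem 1 let $\kappa>0$. If $L_n=\log(1/\alpha_n)$ satisfies $L_n/\log n\to\infty$ and $L_n/n\to0$, then*
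$$N(n,\alpha_n)=\rho n+(1+o(1))\,\rho\left(\frac{72\kappa^2}{\pi^2}\cdot\frac{n^2L_n}{\log(n/L_n)}\right)^{1/3}.$$

For example, for the exponential distributions with mean $e^\theta$ and the family $N(\theta,1)$ we have $\rho=1$ and $\kappa=2$. The index in (2) is then $\pi^2/96$ in both directions.

**Remark.** The form of (2) can be explained informally. On the scale $n^{-1/2}$, the additional observations allow us to add noise of variance $\varepsilon_n$. This noise should repair a third cumulant of order $n^{-1/2}$ without creating higher ones. No probability law does so, but one can match about $2k$ of the required moments, where $k=\pi^2n\varepsilon_n^3/(24\kappa^2)$, and no more. The resulting error is roughly $\varepsilon_n^k$.

Now let $\mathcal U$ be the model on $[0,1]$ with densities $p_\vartheta=1+\vartheta a$, $\vartheta\in[0,\vartheta_0]$, where $\int a=0$, $\int a^2=1$ and $\inf p_{\vartheta_0}>0$. Its Fisher information is $I(\vartheta)=\int a^2/p_\vartheta$. The Gaussian model with the same information is
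$$\mathcal G=\{N(\tau(\vartheta),1)\},\qquad\tau(\vartheta)=\int_0^\vartheta\sqrt{I(u)}\,du.$$
Here $\rho=1$.

**Theorem 2.** *(i) If $a$ is bounded, then (2) holds in the full range for both $(\mathcal P,\mathcal Q)=(\mathcal G,\mathcal U)$ and $(\mathcal U,\mathcal G)$, with*
$$\kappa=\max_\vartheta\ I(\vartheta)^{-3/2}\Big|\int a^3/p_\vartheta^2\Big|>0.$$
*(ii) If $a$ is essentially unbounded, then $\limsup_n n^{-1}\log\delta(\mathcal G^{jn},\mathcal U^n)=0$ for every integer $j\geqslant1$. Consequently, for $(\mathcal G,\mathcal U)$ and some $\varepsilon_n\to0$ with $n\varepsilon_n^3\to\infty$, the ratio in (2) tends to $0$ along a subsequence.*

*(iii) If $a(t)$ is a positive multiple of $(1-\beta)t^{-\beta}-1$, $0<\beta<1/2$, then $\delta(\mathcal G^{jn},\mathcal U^n)\geqslant n^{-2/\beta}$ for every fixed $j$ and large $n$. Consequently, for $(\mathcal G,\mathcal U)$ the ratio in (2) tends to $0$ for all $\varepsilon_n\to0$ with $n\varepsilon_n^3\to\infty$.*

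The functions in (iii) are those of Theorem 3 in Inglot (2020). We leave open the true order of the deficiency when $\kappa=0$, and the index for a vector parameter.

## 3. Proofs

We begin with some estimates for an analytic model. By the Schwarz lemma we may shrink the neighbourhoods so that $E_{\theta_0}e^{2H}<\infty$. On slightly smaller neighbourhoods the first four derivatives of $\ell_z$ are bounded by $CH$. Finitely many of these cover $\Theta$, so all estimates below are uniform near $\Theta$.

The complex measures $P_z=e^{\ell_z}P_{\theta_0}$ have total mass 1 and depend holomorphically on $z$. For real $w$ and small real $t$ we have $\operatorname{Re}\ell_{w+it}=\ell_w-\ell_w''t^2/2+O(Ht^4)$. Hence
$$\log\|P_{w+it}\|=I(w)t^2/2+O(t^4).\tag{3}$$
Put $J(w)=E_w\ell_w'''$. Differentiation under the integral sign gives
$$I'=2E\ell'\ell''+E(\ell')^3,\qquad J=\tfrac12E(\ell')^3-\tfrac32I'.\tag{4}$$

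Let $r>0$ be small, let $r^2\leqslant v\leqslant1$, and put $R^2=nvr^2$. Call a sample of size $m\asymp n$ *typical at $w$* if the sample means of $\ell_w',\ell_w'',\ell_w'''$ are within $r\sqrt v$ of their $P_w$-expectations and the sample mean of $H$ is below a large fixed constant. For such a sample and $|z|\leqslant5r$,
$$\sum_{i=1}^m(\ell_{w+z}-\ell_w)(x_i)=bz-\frac m2I(w)z^2+\frac m6J(w)z^3+O(nr^3\sqrt v),\tag{5}$$
where $b$ is real and $|b|\leqslant mr\sqrt v$.

Under the probability $|P_z|/\|P_z\|$ the three expectations change by $O(|\operatorname{Re}z-w|+|\operatorname{Im}z|^2)$, and $Ee^H$ stays bounded. So Bernstein's inequality gives
$$|P_z^m|(\text{not typical at }w)\leqslant Ce^{-cR^2}\|P_z\|^m\quad\text{if }\ |\operatorname{Re}z-w|+|\operatorname{Im}z|^2\leqslant cr\sqrt v.\tag{6}$$

We shall pass between models through a family of shift experiments. Put
$$\varphi(u)=(e^{\gamma u}-1-\gamma u)/\gamma^2,\qquad g_{M,\gamma}(u)=e^{-M\varphi(u)}/c_{M,\gamma},$$
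where $\varphi(u)=u^2/2$ for $\gamma=0$ and $c_{M,\gamma}\asymp M^{-1/2}$ is the normalizing constant. The number $\gamma$ always stays in a fixed bounded set, and $M$ is large. Let $\mathcal L(M,\gamma)$ be the experiment of observing $\theta+U$, where $U$ has density $g_{M,\gamma}$.

For $\gamma\ne0$ the variable $M\gamma^{-2}e^{\gamma U}$ has the gamma distribution with shape $M/\gamma^2$. Also $Pr(|U|>r)\leqslant Ce^{-cMr^2}$. For holomorphic $f$ define
$$Tf(w)=\frac{Mc_{M,\gamma}}{2\pi}\int_{-r}^rf(w-it)\,e^{M\varphi(it)+i\gamma t}\,dt.$$
The first lemma says that $Tf$ is an almost unbiased estimator of $f(\theta)$.

**Lemma 1.** *Let $r$ be sufficiently small and $Mr^2\geqslant1$. Let $f$ be holomorphic, with values in a Banach space, and let $\|f(\theta+x+iy)\|\leqslant De^{My^2/2}$ for $|x|,|y|\leqslant r$. Then*
$$\Big\|\int_{-r}^rTf(\theta+u)g_{M,\gamma}(u)\,du-f(\theta)\Big\|\leqslant CDe^{-Mr^2/8}.$$
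*In particular $T1=1+O(e^{-cMr^2})$.*

**Proof.** Take $\theta=0$ and put $E_t(z)=\exp\{-M[\varphi(z+it)-\varphi(it)]\}$. The integral equals
$$\frac M{2\pi}\int_{-r}^re^{i\gamma t}\int_{-r-it}^{r-it}f(z)E_t(z)\,dz\,dt.$$
For $z=x+iy$ and $|x|,|y|,|t|\leqslant r$ we have
$$\|f(z)E_t(z)\|\leqslant D\exp\{M(-x^2/2+y(y+t)+Cr^3)\}.\tag{7}$$
Move the inner path to $[-r,r]$. On the two vertical segments $|x|=r$ and $y(y+t)\leqslant0$, so their contribution is within the stated bound.

Since $\partial_tE_t(z)=-iMe^{i\gamma t}\varphi'(z)E_t(z)$, integration in $t$ leaves
$$\frac1{2\pi i}\int_{-r}^rf(z)\,\frac{E_{-r}(z)-E_r(z)}{\varphi'(z)}\,dz.$$
Let $\Gamma_+$ and $\Gamma_-$ be the rectangular paths from $-r$ to $r$ at heights $r/2$ and $-r/2$. The integrand is holomorphic, so we may integrate along $\Gamma_-$. Moving the term with $E_{-r}$ to $\Gamma_+$ produces the residue $f(0)$. On both paths $|\varphi'|\geqslant r/4$. By (7), $fE_{-r}$ on $\Gamma_+$ and $fE_r$ on $\Gamma_-$ have norm at most $De^{-M(r^2/4-Cr^3)}$. $\Box$

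The next lemma provides positivity.

**Lemma 2.** *There are $\eta_0,c,R_0>0$ with the following property. Let $d\in\{1,2\}$, $R\geqslant R_0$ and $\Psi(z)=b^\top z+z^\top Az/2+h(z)$. Here $b\in\mathbb R^d$, $A\geqslant Id$ is a real symmetric matrix, and $h$ is holomorphic for $\max|z_j|<2R$, real at real points, and satisfies $|h|\leqslant\eta_0R^2$. Then*
$$\int_{[-R,R]^d}e^{\Psi(it)}dt\geqslant-e^{-cR^2}.$$

**Proof.** For $\max|z_j|\leqslant3R/2$ and small $\eta_0$, Cauchy's estimates give $\|D^2h\|\leqslant1/2$ and $\|D^3h\|\leqslant C\eta_0/R$. Thus $\Psi$ is strongly convex on the real ball $|u|\leqslant R/2$. For $u$ in this ball and $t$ in the cube,
$$\operatorname{Re}\Psi(u+it)\leqslant\Psi(u)-|t|^2/4.$$
Let $u$ minimize $\Psi$ on the ball, and put $G(s)=\int_{[-R,R]^d}e^{\Psi(su+it)}dt$ for $0\leqslant s\leqslant1$. By symmetry $G$ is real. The derivative $G'(s)$ is the integral of $-iu^\top\nabla_te^{\Psi(su+it)}$, and so reduces to a boundary term. Since $\Psi(su)\leqslant\Psi(0)\leqslant\eta_0R^2$, we get
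$$|G(1)-G(0)|\leqslant CR^de^{(\eta_0-1/4)R^2}.$$

If $|u|=R/2$, then $\Psi(u)\leqslant\Psi(0)-R^2/16$ and $|G(1)|\leqslant Ce^{(\eta_0-1/16)R^2}$.

Otherwise $\nabla\Psi(u)=0$. With $B=D^2\Psi(u)\geqslant Id/2$ we then have
$$|\Psi(u+it)-\Psi(u)+t^\top Bt/2|\leqslant C\eta_0|t|^3/R\leqslant t^\top Bt/4.$$
Substitute $t=B^{-1/2}x$. Dominated convergence shows that $\sqrt{\det B}\,e^{-\Psi(u)}G(1)\to(2\pi)^{d/2}$ as $R\to\infty$, uniformly in $\Psi$. Hence $G(1)>0$. $\Box$

**Lemma 3.** *Let $\mathcal Q$ be analytic and let $C_0>1$. There are $\eta,c>0$ such that the following holds for large $n$. Suppose that $\theta_0\in\Theta$, $|\gamma|\leqslant C_0$, $M\leqslant C_0n$, $v\leqslant1$, $r^2\leqslant\eta v$, $R^2=nvr^2\geqslant n^{1/10}$, and*
$$M-nI_Q(w)\geqslant nv,\qquad|M\gamma-nJ_Q(w)|\leqslant\eta nv/r\qquad\text{for }|w-\theta_0|\leqslant2r.\tag{8}$$
*Then on $|\theta-\theta_0|\leqslant r$ the deficiency of $\mathcal L(M,\gamma)$ with respect to $\mathcal Q^n$ is at most $e^{-cR^2}$.*

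**Proof.** For $|w-\theta_0|\leqslant2r$ let $K_w=Tf(w)$, where $f(z)=Q_z^n$. This is a real signed measure of total mass $T1$. By (3) and (8), for small $\eta$,
$$\|Q_{w+it}^n\|\leqslant\exp\{Mt^2/2-nvt^2/4\},\qquad|t|\leqslant r.\tag{9}$$
By Lemma 1 the signed kernel $K$ reproduces $Q_\theta^n$ with error $O(e^{-cR^2})$. It remains to show that its negative part satisfies $\|K_w^-\|=O(e^{-cR^2})$. Then $K_w^+/\|K_w^+\|$, extended arbitrarily to other $w$, is the required Markov kernel.

We have $\operatorname{Re}\varphi(it)=-t^2/2+O(t^4)$. So (6) and (9) show that $|K_w|$ gives mass $O(\sqrt n\,e^{-cR^2})$ to the samples which are not typical at $w$.

At a typical sample the density of $K_w$ with respect to $Q_w^n$ equals $\int_{-r}^re^{\Psi(it)}dt$ times a positive factor $O(\sqrt n)$, where
$$\Psi(z)=\sum_i(\ell_{w-z}-\ell_w)(y_i)+M\varphi(z)+\gamma z.$$
By (5) and (8), for $|z|\leqslant2r$ this is a real linear term plus $(M-nI_Q(w))z^2/2+O(\sqrt\eta R^2)$. Lemma 2, in the variable $\sqrt{nv}\,z$, shows that the density is at least $-O(e^{-cR^2})$. $\Box$

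**Lemma 4.** *Let $\mathcal P$ be as in Theorem 1. There is an integer $C$ such that, for large $m$, $Cm$ observations from $\mathcal P$ reproduce $N(\theta,1/m)$, $\theta\in\Theta$, with error at most $e^{-cm}$.*

**Proof.** Fix $\theta_0$ and let $A=\{\ell'_{\theta_0}>0\}$. The function $\xi=-\log P_\theta(A)$ is analytic with nonzero derivative at $\theta_0$, so it has an analytic local inverse $\theta(\xi)$.

Attach independent standard exponential variables to the observations. Let $S$ be their sum up to the $M$-th observation which falls in $A$. Then $P_\theta(A)S$ is gamma with shape $M$, so $\log(S/M)$ is the experiment $\mathcal L(M,1)$ with parameter $\xi$. It needs at most $CM$ observations, except with probability $e^{-cM}$.

Apply Lemma 3 to the family $N(\theta(\xi),1)$, with $n=m$, $v=1$, $M$ a large multiple of $m$, and $r$ small and fixed. Averaging the output proves the claim in a neighbourhood of $\theta_0$.

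Cover $\Theta$ by finitely many such neighbourhoods. By injectivity, continuity and compactness, for every $s>0$ there are finitely many events whose probabilities uniformly separate all pairs of parameters at distance at least $s$. By Hoeffding's inequality, the frequencies of these events in $m$ further observations select a neighbourhood containing $\theta$, except with probability $O(e^{-cm})$. $\Box$

From now on $\varepsilon=\varepsilon_n$ is as in Theorem 1, and
$$r=\varepsilon^{2/3},\qquad v=\lceil n\varepsilon^{7/6}\rceil/n,\qquad R^2=nvr^2\sim n\varepsilon^{5/2}.$$
Then $r^2=o(v)$, $v=o(\varepsilon)$, and $R^2\geqslant n^{1/6}$ for large $n$. Moreover
$$n\varepsilon^3\log(1/\varepsilon)=o(R^2).\tag{10}$$
We call a quantity *negligible* if it is $O(e^{-cR^2})$. Multiplication by $e^{o(R^2)}$, in particular by a power of $n$, preserves this property.

The last lemma corrects a distribution by adding a small noise, which may depend on the unknown parameter. We write $\hat\mu(\omega)=\int e^{i\omega x}\mu(dx)$.

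**Lemma 5.** *For $|\theta|\leqslant r$ let $\mu_\theta$ be signed measures on $\mathbb R$ with $\|\mu_\theta\|\leqslant n^C$, and let $\nu_\theta$ be probability measures. Assume that, uniformly in $\theta$:*

*(a) $\nu_\theta$ has a bounded second moment, $\int|\hat\nu_\theta|\leqslant n$, and $\sup_{|\omega|\geqslant nr}|\hat\nu_\theta(\omega)|$ is negligible;*

*(b) $\hat\nu_\theta(nt)=\hat\mu_\theta(nt)\exp\{-nvt^2/2+h(\theta,it)\}$ for $|t|\leqslant2r$, where $h(z,s)$ is holomorphic for $|z|,|s|<5r$, is real at real points, vanishes for $s=0$, and satisfies $\sup|h|=o(R^2)$.*

*Then there is a Markov kernel $w\mapsto\pi_w$ such that $\|\mu_\theta*E\pi_Z-\nu_\theta\|$ is negligible for $Z\sim N(\theta,1/(nv))$, uniformly in $|\theta|\leqslant r$.*

**Proof.** Let $\chi(t)=\chi_0(t/r)$, where $\chi_0$ is smooth and even, takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put
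$$f_z(x)=\frac n{2\pi}\int\chi(t)\exp\{-inxt-nvt^2/2+h(z,it)\}\,dt.$$
Two integrations by parts give $|f_z(x)|\leqslant e^{o(R^2)}/(1+x^2)$. Also $\int f_z=1$.

For $|w|\leqslant2r$ let $k_w$ be the result of applying $T$, with $M=nv$ and $\gamma=0$, to $z\mapsto f_z$. The function $k_w$ is real, obeys the same bound as $f_z$, and has integral $T1$.

In the double integral defining $k_w(x)$ the part $|t|>r$ is negligible. Lemma 2 with $d=2$ applies to the rest and shows that $\sup_xk_w^-(x)$ is negligible. Together with the decay in $x$, this makes $\int k_w^-$ negligible. Let $\pi_w$ have density proportional to $k_w^+$ for $|w|\leqslant2r$, and be a fixed law for other $w$. By Lemma 1, $\|E\pi_Z-f_\theta\|$ is negligible.

Finally, $D=\nu_\theta-\mu_\theta*f_\theta$ has Fourier transform $(1-\chi(\omega/n))\hat\nu_\theta(\omega)$. By (a), $\|\hat D\|_2$ is negligible. The density of $\nu_\theta$ is at most $n$, so Plancherel's theorem gives $\|\hat D'\|_2\leqslant C\sqrt n$. The Carlson-Beurling inequality $\|D\|_1^2\leqslant C\|\hat D\|_2\|\hat D'\|_2$ ends the proof. $\Box$

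**Proof of Theorem 1.** An increasing analytic change of parameter affects neither the assumptions nor the statement. So we assume $I_P\equiv1$. Put
$$\gamma_1=J_P,\qquad\gamma_2=J_Q/\rho,\qquad\Delta=\gamma_2-\gamma_1.$$
By (4), $\gamma_1=\kappa_P/2$. By (1) and (4), $\gamma_2=\sqrt\rho\,\kappa_Q/2$ on $\Theta^*$. For a constant $\zeta>0$ put
$$q=\zeta n\varepsilon^3,\qquad B(\theta)=\big(2\zeta\Delta^2(\theta)/\rho\big)^{1/3}.$$
Then
$$\max_{\Theta^*}B=(\zeta\kappa^2/2)^{1/3}.\tag{11}$$
We shall use the signed weight $W_q(x)=q^{2/3}e^{q(x-1/3)}\mathrm{Ai}(q^{2/3}x)$. The classical formula $\int e^{sy}\mathrm{Ai}(y)dy=e^{s^3/3}$, valid for $\operatorname{Re}s>0$, gives
$$\int e^{s(x-1)}W_q(x)\,dx=\exp\Big\{\frac{s^2}q+\frac{s^3}{3q^2}\Big\},\qquad\operatorname{Re}s>-q.\tag{12}$$

*Upper estimate.* Fix $\zeta$ with $\zeta\kappa^2<2$ and fix $0<m<\pi^2/48$. Let $k=\lfloor mq\rfloor$. We construct a kernel in four steps, whose errors add.

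*Step 1: localization.* By Lemma 4, $O(nv)$ observations give two independent variables $Z_0,Z_1\sim N(\theta,1/(nv))$ with negligible error. Let $\theta_0$ be the point nearest to $Z_0$ in a finite $r/4$-net of $\Theta$. Then $|\theta-\theta_0|\leqslant r$ except with negligible probability.

We condition on $Z_0$, shift the parameter so that $\theta_0=0$, and evaluate $\gamma_1,\gamma_2,\Delta,B$ at this point. All estimates will be uniform in $\theta_0$. There remain $N'=\rho n(1+\varepsilon+o(\varepsilon))$ observations.

*Step 2: from the sample to a shift experiment.* Define $M_1$ by $1/M_1=1/N'+v/n$. Let $\mu_\theta$ be the law of the sample mean of $\ell_0'$, and let $\Lambda(z,s)=\log\int e^{s\ell_0'}dP_z$. By (4), under $P_z$ the mean of $\ell_0'$ is $z+\gamma_1z^2/2+O(|z|^3)$ and its variance is $1+2\gamma_1z+O(|z|^2)$. Therefore
$$\Lambda(z,s)=sz+\frac{s^2}2+\gamma_1\Big(\frac{sz^2}2+s^2z+\frac{s^3}3\Big)+O(|s|^4+|z|^4).\tag{13}$$

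Let $\nu_\theta$ be the law of $\varphi'(\theta+U)$ in $\mathcal L(M_1,\gamma_1)$. The gamma representation gives
$$\tilde\Lambda(\theta,s):=\frac1{M_1}\log\int e^{M_1sx}\nu_\theta(dx)=s\varphi'(\theta)+\sum_{j\geqslant2}\frac{\gamma_1^{j-2}s^je^{j\gamma_1\theta}}j.$$
This function has the same expansion (13). Hence condition (b) of Lemma 5 holds with
$$h(z,s)=M_1\tilde\Lambda(z,ns/M_1)-N'\Lambda(z,ns/N')-nvs^2/2=O(nvr^3+nr^4)=o(R^2).$$
Condition (a) follows from
$$|\hat\nu_\theta(\omega)|=\big(1+\gamma_1^2e^{2\gamma_1\theta}\omega^2/M_1^2\big)^{-M_1/(2\gamma_1^2)},$$
with the Gaussian limit for $\gamma_1=0$. Add noise with law $\pi_{Z_1}$ to the sample mean and apply the inverse of $\varphi'$, defined arbitrarily off the range of $\varphi'$. This yields $\mathcal L(M_1,\gamma_1)$ with negligible error.

*Step 3: changing the skewness.* Define a real number $\lambda$ by $2\lambda^3/q^2=-\Delta/(\rho n)^2$. Then $2\lambda^2/q=B\varepsilon/(\rho n)$. Define $M_2$ by $1/M_2=1/M_1+2\lambda^2/q+v/n$, so that
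$$M_2=\rho n\big(1+(1-B)\varepsilon+o(\varepsilon)\big).\tag{14}$$
Write $g_j=g_{M_j,\gamma_j}$. Let $\sigma$ be the image of $W_q(x)dx$ under $x\mapsto\lambda(x-1)$. By (20) in the Appendix,
$$\|\sigma\|\leqslant Cq,\qquad\int x^{2k}d|\sigma|\leqslant C^q\lambda^{2k}.$$

For small complex $s$ and small real $t$, Stirling's formula and a change of variable give, respectively,
$$\log\int e^{Msu}g_{M,\gamma}(u)\,du=M\Big(\frac{s^2}2-\frac{\gamma s^3}6+O(|s|^4)\Big)+O(1),\tag{15}$$
$$\|g_{M,\gamma}(\cdot+it)\|_1=(\cos\gamma t)^{-M/\gamma^2}\leqslant e^{Mt^2}.\tag{16}$$
Apply Lemma 5 to $\mu_\theta=g_1*\sigma$ and $\nu_\theta=g_2$, which do not depend on $\theta$. By (16), $|\hat g_2(\omega)|\leqslant e^{M_2t^2-|\omega|t}$ for small $t>0$, which gives (a). By (12), (15) and the choice of $\lambda$ and $M_2$, condition (b) holds with $h=O(n\varepsilon r^3+nr^4+1)$. So there is a probability measure $\pi$ for which $\|g_1*\sigma*\pi-g_2\|$ is negligible.

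It remains to replace the signed measure $\sigma$ by a probability. For $\lambda=0$ there is nothing to do. Otherwise, Theorem 3(i) in the Appendix gives $\int f^2d\sigma>0$ for all real polynomials $f\ne0$ of degree at most $k$. Hence the Gauss quadrature for $\sigma$ with $k$ nodes is a probability measure $\sigma'$ with the same moments as $\sigma$ up to order $2k-1$. If $p_k$ is the monic orthogonal polynomial of degree $k$, then
$$\int x^{2k}d\sigma'=\int x^{2k}d\sigma-\int p_k^2\,d\sigma\leqslant C^q\lambda^{2k}.$$
Cauchy's estimate on a circle of radius $\sqrt{k/M_1}$, together with (16), gives $\|g_1^{(2k)}\|_1/(2k)!\leqslant(eM_1/k)^k$. By Taylor's formula,
$$\|g_1*\sigma'-g_1*\sigma\|\leqslant2C^q(eM_1\lambda^2/k)^k\leqslant(C\varepsilon)^k.$$
Thus adding noise with law $\sigma'*\pi$ yields $\mathcal L(M_2,\gamma_2)$, with error $(C\varepsilon)^k$ plus a negligible term.

*Step 4: from the shift experiment to $\mathcal Q^n$.* We check (8) for $M_2$ and $\gamma_2$. The second condition holds because $M_2\gamma_2-nJ_Q(w)=O(nr)=o(nv/r)$.

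By (1), $I_Q(w)\leqslant\rho+O(r^2)$ within distance $2r$ of $\Theta$. By (11), $B\leqslant1-c$ in a fixed neighbourhood of $\Theta^*$. For $\theta_0$ in that neighbourhood the first condition follows from (14). For other $\theta_0$ it follows from (14) and $I_Q(w)\leqslant\rho-c$. Lemma 3 now yields $\mathcal Q^n$ with negligible error.

Altogether,
$$\delta(\mathcal P^{N_n},\mathcal Q^n)\leqslant(C\varepsilon)^k+O(e^{-cR^2}).$$
By (10), the lower limit of $-\log\delta/(n\varepsilon^3\log(1/\varepsilon))$ is at least $m\zeta$. Letting $m\uparrow\pi^2/48$ and $\zeta\uparrow2/\kappa^2$ gives one half of (2). It also settles the case $\kappa=0$.

*Lower estimate.* We need the two-constants theorem combined with the Beurling-Nevanlinna estimate (Ransford, 1995, Chapter 4).

**Theorem A.** *Let $f$ be holomorphic, with values in a Banach space, and let $\|f\|\leqslant D$ on $|z|\leqslant As$, where $A>1$. Suppose $\|f\|\leqslant d\leqslant D$ on a radius of this disc. Then $\|f(z)\|\leqslant d^{\,\omega}D^{1-\omega}$ for $|z|\leqslant s$, where $\omega=\omega(A)=1-\frac4\pi\arctan A^{-1/2}$.*

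Let $\kappa>0$. Fix $\zeta$ with $\zeta\kappa^2>2$ and fix $m>\pi^2/48$. Shift the parameter so that the maximum in (11) is attained at $0\in\Theta^*$, and evaluate $\gamma_1,\gamma_2,\Delta,B$ there. Then $B>1$.

This time define $\lambda$ by $2\lambda^3/q^2=\rho n\Delta$, so that $2\lambda^2/q=B\rho n\varepsilon$. Put
$$\psi(z)=B\rho n\varepsilon z^2/2+\rho n\Delta z^3/6.$$
Take the polynomial $F\geqslant0$ from Theorem 3(ii), write $F(1+x)=\sum c_jx^j$, and define the linear functional
$$\Phi f=\sum_jc_j\lambda^{-j}f^{(j)}(0).$$
Using (12) for the second relation, we have
$$\Phi[e^{xz}]=F(1+x/\lambda)\geqslant0\quad(x\in\mathbb R),\qquad\Phi[e^\psi]=\int FW_q\leqslant-1.\tag{17}$$
Let $s=\varepsilon^{3/2}$. For $j\leqslant2mq$ we have $j/(|\lambda|s)\leqslant C\varepsilon^{-1/2}$. So Cauchy's estimates give
$$|\Phi f|\leqslant C^q\varepsilon^{-mq}\max_{|z|\leqslant s}|f(z)|.\tag{18}$$

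Let $\mathcal X$ be the set of samples of size $N_n$ from $\mathcal P$ which are typical at 0. Let $\mathcal Y$ be the set of samples of size $n$ from $\mathcal Q$ which are typical at 0 and satisfy $|\sum\ell_0'(y_i)|\leqslant ns$. Since $ns^2\to\infty$, we have $Q_0^n(\mathcal Y)\to1$. Denote by $L_x(z)$ and $L_y(z)$ the likelihood ratios of $z$ against 0 in the two models.

We claim that, for large $n$,
$$\Phi[e^\psi L_x/L_y]\geqslant-1/4\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y.\tag{19}$$
In the expansion of $\psi+\log L_x-\log L_y$ given by (5), the cubic coefficient is $(N_n-\rho n)\gamma_1/6=O(n\varepsilon)$. Hence
$$e^\psi L_x/L_y=\exp\{bz+Mz^2/2+h(z)\},\qquad M=(B-1+o(1))\rho n\varepsilon\geqslant nv.$$
Here $b$ is real, $|b|\leqslant Cnr\sqrt v$, and $h$ is real at real points and uniformly $o(R^2)$ on $|z|\leqslant5r$. Using $T$ with this $M$ and $\gamma=0$, put
$$G(z)=\int_{-2r}^{2r}(Te^h)^+(w)\,g_{M,0}(w-z)\,dw.$$
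By Lemmas 1 and 2, $G-e^h$ is negligible on $[-r,r]$. It is at most $e^{o(R^2)}$ in modulus on $|z|\leqslant2s$. By Theorem A it is negligible on $|z|\leqslant s$. It remains so after multiplication by $e^{bz+Mz^2/2}$, because $|b|s+Ms^2=O(n\varepsilon^{11/4})=o(R^2)$.

The function $e^{bz+Mz^2/2}G(z)$ is a positive mixture of real exponentials, so $\Phi$ is nonnegative on it by (17). Now (18) and (10) give (19).

Let $K$ be any Markov kernel, and put $d=\sup_\Theta\|KP_\theta^{N_n}-Q_\theta^n\|$. Fix $A>1$. By (3), $\|KP_z^{N_n}-Q_z^n\|\leqslant2e^{CA^2q}$ for $|z|\leqslant As$. For large $n$ at least one real radius of this disc lies in $\Theta$, so Theorem A applies. Since $s=o(r\sqrt v)$, estimate (6) allows us to discard the samples outside $\mathcal X$. Thus $D_z=K(\mathbf 1_{\mathcal X}P_z^{N_n})-Q_z^n$ satisfies
$$\|D_z\|\leqslant2d^{\,\omega(A)}e^{CA^2q}+O(e^{-cR^2}),\qquad|z|\leqslant s.$$

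Consider the function
$$f(z)=\int_{\mathcal Y}\frac{e^{\psi(z)}}{L_y(z)}D_z(dy)=\int_{\mathcal X}\!\int_{\mathcal Y}e^{\psi(z)}\frac{L_x(z)}{L_y(z)}K(x,dy)P_0^{N_n}(dx)-Q_0^n(\mathcal Y)e^{\psi(z)}.$$
By (17) and (19), $\Phi f\geqslant1/2$ for large $n$. On the other hand, $|\psi|+|\log L_y|\leqslant Cns^2\leqslant Cq$ for $|z|\leqslant s$ and $y\in\mathcal Y$. So (18) gives
$$1/2\leqslant C^q\varepsilon^{-mq}\big(d^{\,\omega(A)}e^{CA^2q}+O(e^{-cR^2})\big).$$
By (10) the negligible term contributes $o(1)$. Therefore, uniformly in $K$,
$$\omega(A)\log(1/d)\leqslant mq\log(1/\varepsilon)+O(q).$$
The upper limit of $-\log\delta/(n\varepsilon^3\log(1/\varepsilon))$ is thus at most $m\zeta/\omega(A)$. Letting $A\to\infty$, $m\downarrow\pi^2/48$ and $\zeta\downarrow2/\kappa^2$ completes the proof. $\Box$

**Proof of Corollary.** For fixed $t>0$ take
$$\varepsilon_n=t\left(\frac{72\kappa^2L_n}{\pi^2n\log(n/L_n)}\right)^{1/3}.$$
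Then $\varepsilon_n\to0$, $n\varepsilon_n^3\to\infty$ and $\log(1/\varepsilon_n)\sim\frac13\log(n/L_n)$. By (2), $-\log\delta(\mathcal P^{N_n},\mathcal Q^n)\sim t^3L_n$. The deficiency is nonincreasing in $N$, so it suffices to let $t$ approach 1 from both sides. $\Box$

**Proof of Theorem 2.** (i) For bounded $a$ both models are analytic and identifiable, and the ratio of informations equals 1. So Theorem 1 applies. The function $\int a^3/p_\vartheta^2$ has derivative $-2\int a^4/p_\vartheta^3<0$, whence $\kappa>0$.

(ii) Suppose that kernels $K_n$ attain an error at most $e^{-cn}$ for all large $n$. For a Borel set $A$ put $f_n(z)=(K_nN(z,1)^{jn})(A)$. This function is entire, nonnegative on $\mathbb R$, and bounded by $e^{jn|z|^2/2}$. On $[0,\tau(\vartheta_0)]$ it is within $e^{-cn}$ of
$$f(z)=|A|+\tau^{-1}(z)\int_Aa.$$
Apply Theorem A to $f_{n+1}-f_n$ on a small disc $|z|\leqslant2s$, with $s$ depending on $c,j$ and $\tau(\vartheta_0)$ but not on the set $A$. It shows that $f_n$ converges uniformly on $|z|\leqslant s$. So for every $A$ the function $f$ extends holomorphically to $|z|<s$, and the extension is nonnegative on $(-s,s)$.

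In particular $\tau^{-1}$ extends to this disc. It vanishes at 0 and has derivative 1 there, so it takes some value $-u<0$ on $(-s,0)$. For $A=\{a>2/u\}$, which has positive measure, $f$ is negative at that point. This contradiction proves the first claim.

Since $N_n\leqslant2n$ for large $n$, the second claim follows by taking $j=2$ and letting $\varepsilon_n$ tend to 0 sufficiently slowly.

(iii) Let $t=n^{-2/\beta}$ and $A=(0,t)$. Suppose that some kernel has error at most $t$, and define $f_n$ as above. Then $f_n(0)\leqslant2t$, while $f_n(z_n)\geqslant cn^{-1/2}t^{1-\beta}$ at $z_n=\tau(n^{-1/2})$.

Since $nz_n^2$ is bounded, so is each moment of the Gaussian likelihood ratio of $z_n$ against 0. Hölder's inequality gives $f_n(z_n)\leqslant Cf_n(0)^{1-\beta/2}$. Hence $\sqrt n\leqslant C$, which is false for large $n$. The last claim follows because $n\varepsilon_n^3\log(1/\varepsilon_n)/\log n\to\infty$. $\Box$

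## Appendix. The moment problem for the Airy weight

Here we find how many moments of $W_q(x)=q^{2/3}e^{q(x-1/3)}\mathrm{Ai}(q^{2/3}x)$ are moments of a probability measure.

**Theorem 3.** *Fix $m>0$ and let $q$ be sufficiently large.*

*(i) If $m<\pi^2/48$, then $\int f^2W_q>0$ for every real polynomial $f\ne0$ of degree at most $mq$.*

*(ii) If $m>\pi^2/48$, then there is a polynomial $F\geqslant0$ on $\mathbb R$, of degree at most $2mq$, with $\int FW_q\leqslant-1$. The absolute values of the coefficients of $F(1+x)$ sum to at most $C^q$.*

**Proof.** Put $V(x)=\frac23x_+^{3/2}-x+\frac13$. This function is convex and nonnegative, and grows at least linearly. The standard asymptotics of the Airy function give
$$|W_q|\leqslant Cq^{2/3}e^{-qV}\ \text{ on }\mathbb R,\qquad W_q\geqslant ce^{-qV}\ \text{ on }[0,4].\tag{20}$$
Moreover $\mathrm{Ai}>0$ on $[0,\infty)$ and $\mathrm{Ai}<0$ on $[-3.5,-2.5]$.

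We use the inversion formula for the finite Hilbert transform (Muskhelishvili, 1953; Saff and Totik, 1997, Section IV.3).

**Theorem B.** *Let $S(x)=\sqrt{(b-x)(x-a)}$. Suppose that $V'$ is Hölder continuous on $[a,b]$ and $\int_a^bV'/S=0$. Put*
$$p(t)=\frac{S(t)}{2\pi^2}\int_a^b\frac{V'(x)-V'(t)}{x-t}\,\frac{dx}{S(x)}.$$
*Then $\int_a^bp=\frac1{2\pi}\int_a^bxV'(x)S(x)^{-1}dx$, and $V(x)-2\int_a^b\log|x-t|\,p(t)dt$ equals a constant $l$ on $[a,b]$.*

Substitute $x=a+(b-a)\sin^2\phi$. The condition on the endpoints and the mass of $p$ become
$$\int_0^{\pi/2}(\sqrt{x_+}-1)\,d\phi=0,\qquad m(a)=\frac1\pi\int_0^{\pi/2}x(\sqrt{x_+}-1)\,d\phi.$$
The first integral is strictly increasing in $b>0$. So for $a$ near 0 it determines $b$ as a continuous function of $a$, and $m(a)$ is continuous. At $a=0$ we get $b=\pi^2/4$ and
$$m(0)=\frac1\pi\Big(\frac23b^{3/2}-\frac\pi4b\Big)=\frac{\pi^2}{48}.$$

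Fix a small $a\ne0$, and put $U(z)=l+2\int\log|z-t|\,p(t)dt$. The function $V'$ is nondecreasing, Hölder of order $1/2$, and smooth near $a$ and $b$. Hence $p$ is nonnegative and bounded, is Hölder continuous near the endpoints, and vanishes at them. Consequently $U$ is Hölder of order $1/2$ in the plane, and is continuously differentiable on the real line near $a$ and $b$.

The function $V-U$ vanishes on $[a,b]$, has derivative zero at $a$ and $b$, and is strictly convex on either side of $[a,b]$. So it is positive outside $[a,b]$ and grows at least linearly.

*Proof of (i).* Choose $a>0$ with $m(a)>m$. Let $D=\max_{[a,b]}f^2e^{-qV}$, attained at $x_0$. The function $\log|f|^2-qU$ is subharmonic off $[a,b]$ and bounded above at infinity. By the maximum principle, $|f|^2\leqslant De^{qU}$ in the whole plane. Hence, by (20),
$$\int_{-\infty}^0f^2|W_q|\leqslant CDq^{2/3}\int_{-\infty}^0e^{-q(V-U)}\leqslant De^{-cq}.$$
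The same bound gives $|f(z)|\leqslant C|f(x_0)|$ for $|z-x_0|\leqslant q^{-2}$. By Cauchy's estimate, $|f|\geqslant|f(x_0)|/2$ on an interval of length $cq^{-2}$ around $x_0$. So $\int_0^\infty f^2W_q\geqslant cDq^{-2}$, and (i) follows.

*Proof of (ii).* Choose $a<0$ with $m(a)<m$. We construct a polynomial which concentrates on the first negative lobe of $W_q$.

For integers $1\leqslant j\leqslant m(a)q$ choose $\xi_j\in[a,b]$ with $q\int_a^{\xi_j}p=j$. Put
$$F_0(x)=e^{ql}\prod_j\big((x-\xi_j)^2+q^{-4}\big).$$
The distribution functions of $\sum_j\delta_{\xi_j}$ and of $qp$ differ by at most 1. Integrating $\log|x+iq^{-2}-t|$ by parts, and using the Hölder continuity of $U$, we get
$$\log F_0(x)=qU(x)+O\big(\log(q(2+|x|))\big),\qquad x\in\mathbb R.$$
Let $h=q^{-2/3}/2$ and $x_0=-6h$. For large $q$ the interval $|x-x_0|\leqslant h$ lies in $[a,0]$. Therefore
$$F_0W_q\leqslant-q^{-C}\ \text{ for }|x-x_0|\leqslant h,\qquad F_0|W_q|\leqslant\big(q(2+|x|)\big)^Ce^{-q(V-U)}\ \text{ on }\mathbb R.$$

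Let $T_k$ be the Chebyshev polynomial of degree $k=\lfloor q^{5/6}\rfloor$. Put
$$F_1(x)=T_k^2\Big(1+\frac{h^2-(x-x_0)^2}{16}\Big),\qquad F=F_0F_1.$$
Then $F\geqslant0$, and its degree is at most $2m(a)q+4k\leqslant2mq$. The bound on the coefficients follows from the product form. We split $\int FW_q$ into three parts.

- On $|x-x_0|\leqslant h$ the integrand is negative, and $F_1\geqslant\exp(cq^{1/6})$ for $|x-x_0|\leqslant h/2$. This part is at most $-q^{-C}\exp(cq^{1/6})$.
- On $h<|x-x_0|\leqslant4$ we have $F_1\leqslant1$. This part is at most $q^C$.
- On $|x-x_0|>4$ we have $F_1\leqslant|x-x_0|^{4k}$ and $V-U\geqslant c|x-x_0|$. This part tends to 0.

Hence $\int FW_q\to-\infty$, which proves (ii). $\Box$
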